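# FROM LINEAR EQUATIONS TO NON-DIFFERENTIABLE OPERATORS: A SECANT-LIKE METHOD AND CRITERIA FOR DIMENSION-FREE CONVERGENCE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct a secant-like method that uses only values of a Lipschitz operator. In a separable reflexive space it converges locally and linearly whenever a fixed number of Krylov steps, with bounded coefficients, reduces residuals uniformly for the operators in the closed convex hull of the derivatives. No smallness of the non-differentiable part, monotonicity or semismoothness is assumed. The cost grows rapidly with the number of Krylov steps but is independent of the dimension. Consequently, for rotation invariant families of convex sets of Jacobians with uniformly bounded norms and inverses, Lipschitz equations can be solved deterministically at a dimension-free cost exactly when linear equations can. Runge's spectral criterion also extends to Clarke's generalized Jacobian. If norms and resolvents are bounded only for the individual Jacobians, this criterion no longer gives a dimension-free cost. The exact condition is then that the prescribed open spectral set miss a real half-axis.

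*2020 Mathematics Subject Classification.* 65J15, 47J25, 49J52, 65Y20.

*Key words and phrases.* non-differentiable operator equation, secant-like method, divided difference, Krylov subspace, generalized Jacobian, Runge's theorem.

## 1. Introduction

We ask when a solution $x^\star$ of the equation

$$F(x)=0 \tag{1.1}$$

can be computed from values of $F$ alone. Here $F$ is a Lipschitz operator from a non-empty open convex subset $\Omega$ of a real Banach space $X$ into $X$. An operator with values in an isomorphic space is brought to this form by a fixed linear preconditioner.

The usual substitute for a derivative is a divided difference, that is, a bounded linear operator with

$$[x,y;F](x-y)=F(x)-F(y). \tag{1.2}$$

Hernández and Rubio [13] studied the secant-like methods

$$\begin{cases} y_n=\lambda x_n+(1-\lambda)x_{n-1},\\ x_{n+1}=x_n-[y_n,x_n;F]^{-1}F(x_n).\end{cases} \tag{1.3}$$

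A ball of convergence for non-differentiable $F$ was found in [14] and enlarged by Argyros and Ren [2]. The hypotheses of both papers imply:

(A) There are an invertible operator $L$ and $\theta<1$ such that $\|I-L^{-1}[x,y;F]\|\le\theta$ on the ball.

Thus one linear operator must dominate the non-differentiable part of $F$. Other approaches assume semismoothness [21], a composite structure [20], contractivity [4], or strong monotonicity relative to a known map [1]. In finite dimensions, invertibility of all matrices in the generalized Jacobian makes $F$ locally invertible [6]. Kummer [16] showed, however, that it does not make Newton's method locally convergent.

For differentiable operators the question is understood through the linearized equation. By Runge's theorem, a polynomial iteration solves $Jx=b$ if the spectrum of $J$ neither contains $0$ nor separates it from infinity [18]. Gutknecht, Niethammer and Varga [12] and Gutknecht and Kaiser [11] carried such methods over to operators that are Fréchet differentiable at the solution. For smooth operators, Krylov methods such as GMRES [22] carry over by finite differences [5].

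These arguments break down at a kink. Differences in different directions need not come from the same generalized derivative, and a direction computed from one derivative need not remain useful along the step. We show that the reduction to linear equations nevertheless holds. To our knowledge, the following results are new.

1. A derivative-free method converges linearly, on an explicit ball, if $k$ Krylov steps with bounded coefficients reduce residuals uniformly for the mean divided differences of $F$ (Theorem 2.3). In a separable reflexive space these can be taken in the closed convex hull of the derivatives. Condition (A) then gives the case $k=1$ for $L^{-1}F$.
2. Let a compact convex set of matrices be given. One method with fixed coefficients converges locally at all zeros whose generalized Jacobian lies in this set exactly when its eigenvalues satisfy Runge's criterion (Theorem 2.6).
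3. For rotation invariant families of compact convex sets of matrices with uniformly bounded norms and inverses, a deterministic method with dimension-free cost exists for the Lipschitz equations exactly when one exists for the linear equations (Theorem 3.2).
4. Suppose only that the individual Jacobians of a smooth map are bounded and have bounded resolvents outside a bounded, conjugation invariant open set $\Sigma\not\ni0$. A deterministic method with dimension-free cost exists, for every value of the bounds, exactly when $\Sigma$ misses a real half-axis (Theorem 3.4). The new part is the necessity.

We now define the method. Fix integers $k\ge1$ and $N\ge2k$ and a non-empty compact set $\mathcal C\subset\mathbb R^k$, and put $h=N^{-k-1}$. Given a vector $r$ and a point $z$, define $v_j=v_j(z)$ and $u_j=u_j(z)$ by

$$\begin{cases} v_0=r,\qquad u_j=N^{-j-1}v_j,\\ v_{j+1}=N^{j+1}\operatorname{Av}_w\big(F(z+w+u_j)-F(z+w)\big),\qquad 0\le j<k.\end{cases} \tag{1.4}$$

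Here $w=\sum_{i<j}t_iu_i$, and $\operatorname{Av}$ is the arithmetic mean over all choices of $t_i\in[0,1)$ that are integer multiples of $N^{i-k}$. For $j=0$ we have $w=0$. The method is

$$\begin{cases} x_0\in\Omega\text{ given};\qquad r=F(x_n),\quad z_0=x_n,\\ z_{l+1}=z_l+h\sum_{j=1}^kc_jv_{j-1}(z_l),\qquad 0\le l<1/h,\\ x_{n+1}=z_{1/h},\qquad n\ge0,\end{cases} \tag{1.5}$$

where, for each $l$, the vector $c\in\mathcal C$ minimizes $\|r+\sum_{j=1}^kc_jv_j(z_l)\|$. One outer step uses at most $4N^{k(k+3)/2}$ values of $F$. Our aim is to determine when dimension-free convergence is possible. We do not claim that this cost is optimal or practical.

Averaging over a fixed cube is a classical smoothing device, see [8]. Two further ideas are used here. First, the averaging box is built along the Krylov sequence, with rapidly decreasing edges, so that all differences belong approximately to one linear operator. Second, the same separation of scales makes the edges change much more slowly than the corner $z$. The average of $F$ over the moving box can therefore be followed through a whole step.

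Section 2 gives the convergence analysis of (1.5). Section 3 treats the necessity of the conditions, and Section 4 contains examples.

## 2. Convergence analysis of method (1.5)

We write $B(x,R)$ and $\overline B(x,R)$ for open and closed balls. The *box* with corner $z$ and edges $u_0,\dots,u_m$ is the family of points $z+\sum t_iu_i$, $t\in[0,1]^{m+1}$. The edges may be linearly dependent. A bounded linear operator $J$ is a *mean divided difference* of $F$ on this box if

$$Ju_j=\int_{[0,1]^m}\Big(F\big(z+u_j+\sum_{i\ne j}t_iu_i\big)-F\big(z+\sum_{i\ne j}t_iu_i\big)\Big)\,dt,\qquad 0\le j\le m. \tag{2.1}$$

For a single edge this is (1.2). We use the following conditions.

(H1) $\|F(x)-F(y)\|\le\|x-y\|$ for $x,y\in\Omega$.

(H2) $\mathcal J$ is a set of operators of norm at most $1$ that contains a mean divided difference of $F$ on every box in $\Omega$.

(H3) There is $\theta\in[0,1)$ such that, for every $J\in\mathcal J$ and $v\in X$, some $c\in\mathcal C$ satisfies

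$$\|v+c_1Jv+\dots+c_kJ^kv\|\le\theta\|v\|.$$

The bound $1$ is a normalization: we may divide $F$ and $\mathcal J$ by a constant $\Lambda$ and multiply $c_j$ by $\Lambda^j$. Put

$$C=\max_{c\in\mathcal C}\sum_j|c_j|,\qquad K=2+C(k+1)(k+1+C).$$

Let $\beta\ge1$ satisfy $\|v\|\le\beta\|Jv\|$ for all $J\in\mathcal J$ and $v\in X$. Such a constant exists, because (H3) gives $(1-\theta)\|v\|\le C\|Jv\|$.

The first lemma supplies the set $\mathcal J$. Example 4.2 treats a non-reflexive space.

**Lemma 2.1.** *Let $X$ be separable and reflexive, and assume* (H1). *Let $\mathcal J$ be a convex set of operators of norm at most $1$, closed in the weak operator topology, that contains the Gâteaux derivative $F'(x)$ wherever it exists. Then* (H2) *holds.*

*Proof.* A Lipschitz map from an open subset of a separable space into a reflexive space is Gâteaux differentiable outside a Borel set that is null for every non-degenerate Gaussian measure [3, Chapter 6]. Let $z(t)$ parametrize a box in $\Omega$. By Fubini's theorem there are arbitrarily small $y$ such that $F'(y+z(t))$ exists for almost every $t$. For such $y$ put

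$$J_yv=\int F'(y+z(t))v\,dt.$$

The separation theorem gives $J_y\in\mathcal J$. Integrating first in $t_j$ shows that $J_y$ satisfies (2.1) on the translated box. Since $X$ is reflexive, $\mathcal J$ is compact in the weak operator topology. Any cluster point of $J_y$ as $y\to0$ satisfies (2.1) on the original box. □

Fix $r$ in (1.4) and put $\rho=\|r\|$. We call $z$ *admissible* if $\overline B(z,K\rho/N)\subseteq\Omega$.

**Lemma 2.2.** *Assume* (H1), *and let $z,z'$ be admissible. Then the vectors* (1.4) *are well defined, $\|v_j\|\le\rho$, and the following hold.*

(a) *If $\|s\|\le C\rho$, the box with corner $z$ and edges $u_0(z),\dots,u_{k-1}(z),hs$ lies in $\Omega$. Every mean divided difference $J$ on it satisfies*

$$\|Jv_j(z)-v_{j+1}(z)\|\le\tau\rho\quad(0\le j<k),\qquad \tau=\frac{k-1+C}{N}. \tag{2.2}$$

(b) *We have*

$$\sum_{j<k}\|u_j(z)-u_j(z')\|\le\frac{4k}{N}\|z-z'\|. \tag{2.3}$$

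*Proof.* By (H1), $\|v_{j+1}\|\le\|v_j\|$ whenever $v_{j+1}$ is defined. Moreover,

$$\sum_{j<k}N^{-j-1}\rho+Ch\rho\le(2+C)\rho/N\le K\rho/N.$$

By induction, all evaluation points and the box in (a) lie in $\Omega$.

(a) Both $Ju_j$ and $N^{-j-1}v_{j+1}$ are averages of the $2$-Lipschitz function $w\mapsto F(z+w+u_j)-F(z+w)$. To pass from the first average to the second, drop the edges after $u_j$ and round each $t_i$ with $i<j$ down to its grid. Dropping an edge moves $w$, on average, by half the length of that edge. Each rounding moves $w$, on average, by at most $h\rho/2$. Since $h\le N^{-j-2}$,

$$\|Ju_j-N^{-j-1}v_{j+1}\|\le\Big(\sum_{j<i<k}N^{-i-1}+Ch+jh\Big)\rho\le N^{-j-2}(k-1+C)\rho.$$

Multiplication by $N^{j+1}$ gives (2.2).

(b) Put $a_j=\|z-z'\|+\sum_{i\le j}\|u_i(z)-u_i(z')\|$. Since $u_0$ does not depend on $z$, we have $a_0=\|z-z'\|$. Corresponding evaluation points for $v_{j+1}(z)$ and $v_{j+1}(z')$ are at distance at most $a_j$. Hence

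$$\|u_{j+1}(z)-u_{j+1}(z')\|\le 2a_j/N,\qquad 0\le j<k-1.$$

Thus $a_{k-1}\le(1+2/N)^{k-1}a_0\le(1+4k/N)a_0$, because $2k/N\le1$ and $e^t\le1+2t$ on $[0,1]$. □

**Theorem 2.3.** *Assume* (H1)–(H3), *and choose $N\ge2k$ so that $q=\theta+K/N<1$. Suppose that*

$$\overline B(x_0,R)\subseteq\Omega,\qquad R=\beta\,\frac{1+2q}{1-q}\,\|F(x_0)\|. \tag{2.4}$$

*Then method* (1.5) *is well defined and converges to a solution $x^\star$ of* (1.1), *which is unique in $\Omega$. Moreover,*

$$\|F(x_{n+1})\|\le q\|F(x_n)\|,\qquad \|x_n-x^\star\|\le\beta q^n\|F(x_0)\|. \tag{2.5}$$

*In particular, if $F(x^\star)=0$ and $B(x^\star,R_0)\subseteq\Omega$, the method converges from every point of the open ball about $x^\star$ of radius*

$$\frac{(1-q)R_0}{1-q+\beta(1+2q)}. \tag{2.6}$$

*Proof.* We first analyse one outer step from a point $x$. Put $r=F(x)$ and $\rho=\|r\|$, and assume

$$\overline B\big(x,\beta(1+2q)\rho\big)\subseteq\Omega. \tag{2.7}$$

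Since $K/N\le\beta q$, every point of $\overline B(x,\beta(1+q)\rho)$ is admissible.

Suppose that $z_l$ is admissible. Write $z_{l+1}=z_l+hs_l$, so that $\|s_l\|\le C\rho$. Let $J_l\in\mathcal J$ be a mean divided difference on the box of Lemma 2.2(a), with $z=z_l$ and $s=s_l$. From (2.2) and $\|J_l\|\le1$ we get

$$\|v_j(z_l)-J_l^jr\|\le j\tau\rho.$$

By (H3), the minimizing vector $c$ therefore satisfies

$$\Big\|r+\sum_jc_jv_j(z_l)\Big\|\le(\theta+Ck\tau)\rho.$$

Another application of (2.2) gives

$$\|r+J_ls_l\|\le\big(\theta+C(k+1)\tau\big)\rho\le q\rho. \tag{2.8}$$

Hence $\|s_l\|\le\beta(1+q)\rho$. By induction, $\|z_l-x\|\le lh\beta(1+q)\rho$ for $0\le l\le1/h$, and all these points are admissible.

Next consider the average of $F$ over the moving box,

$$\Phi(z)=\int_{[0,1]^k}F\Big(z+\sum_{j<k}t_ju_j(z)\Big)\,dt.$$

For admissible $z$, (H1) gives

$$\|\Phi(z)-F(z)\|\le\tfrac12\sum_{j<k}\|u_j(z)\|\le\rho/N. \tag{2.9}$$

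We pass from $\Phi(z_l)$ to $\Phi(z_{l+1})$ in two stages. Moving the corner while keeping the edges changes the average by exactly $hJ_ls_l$; this is (2.1) for the edge $hs_l$. Then replacing the edges $u_j(z_l)$ by $u_j(z_{l+1})$ changes it by at most $(2k/N)hC\rho$, by (2.3). Together with (2.8), this yields

$$\|\Phi(z_{l+1})-\Phi(z_l)+hr\|\le h\Big(\theta+C(k+1)\tau+\frac{2kC}{N}\Big)\rho.$$

Sum over the $1/h$ inner steps and use (2.9) at both ends. Since $F(z_0)=r$, we obtain

$$\|F(z_{1/h})\|\le\Big(\theta+\frac{C(k+1)(k-1+C)+2kC+2}{N}\Big)\rho\le q\rho.$$

We now use induction on $n$. Put $\rho_0=\|F(x_0)\|$. If (2.7) holds at $x_0,\dots,x_{n-1}$, then $\|F(x_n)\|\le q^n\rho_0$ and

$$\|x_n-x_0\|+\beta(1+2q)q^n\rho_0\le\beta(1+2q)\rho_0\sum_{i=0}^nq^i\le R.$$

So (2.7) holds at $x_n$. The bound $\|x_{n+1}-x_n\|\le\beta(1+q)q^n\rho_0$ shows that $\{x_n\}$ converges to some $x^\star\in\overline B(x_0,R)$, and $F(x^\star)=0$.

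For boxes with one edge, (H2) gives $\|x-y\|\le\beta\|F(x)-F(y)\|$ on $\Omega$. This proves uniqueness and the error bound. Finally, (2.6) follows from (2.4) and $\|F(x_0)\|\le\|x_0-x^\star\|$. □

**Remark 2.4.** Applying (H3) $m$ times gives the same condition with $mk$, $\theta^m$ and another compact set of coefficients. Thus $q$ can be made arbitrarily small. With suitable parameters, the method therefore converges whenever

$$\beta\|F(x_0)\|<\operatorname{dist}(x_0,X\setminus\Omega).$$

Under equality there may be no solution at all, as $F(x)=x/\beta$ on $\Omega=(0,\infty)$ shows.

Krylov methods are known to converge for invertible compact perturbations of the identity [18]. The following uniform version shows that, for such equations, (H3) needs no information on the location of the spectrum beyond a bound on the inverses.

**Proposition 2.5.** *Fix $a\ne0$, $\beta\ge1$ and a function $\nu:(0,1)\to\mathbb N$. Consider the operators $J$, on arbitrary Banach spaces, such that $\|v\|/\beta\le\|Jv\|\le\|v\|$ and such that, for every $\varepsilon$, the image of the unit ball under $J-aI$ is covered by $\nu(\varepsilon)$ balls of radius $\varepsilon$. They all satisfy* (H3) *with $\theta=1/2$ and the same $k$ and $\mathcal C$.*

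*Proof.* Otherwise, for every $i$ there are such an operator $J_i$ and a unit vector $b_i$ for which the inequality fails with $k=i$ and $\mathcal C=[-i,i]^i$. By a diagonal argument, along a subsequence the limit

$$|g|=\lim\|g(J_i)b_i\|$$

exists for every real polynomial $g(\zeta)$. Let $Z$ be the Banach space obtained from this seminorm by taking the quotient and completing. Multiplication by $\zeta$ induces a bounded operator $T$ on $Z$ that is bounded below.

Among any $\nu(\varepsilon)+1$ polynomials with $|g|<1$, the pigeonhole principle gives two whose images under $T-aI$ are at distance at most $2\varepsilon$. Hence $T-aI$ is compact, and $T$ is onto by the Fredholm alternative. Some polynomial $g$ therefore satisfies $|1-\zeta g|<1/2$. For large $i$ this contradicts the choice of $J_i$ and $b_i$. □

A *method with fixed coefficients* has the form

$$y_1=x_n,\qquad y_{i+1}=x_n+\sum_{j\le i}a_{ij}F(y_j)\quad(1\le i\le m),\qquad x_{n+1}=y_{m+1},$$

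with real constants $a_{ij}$. Method (1.5) has this form if $\mathcal C$ is a single point. In $\mathbb R^d$, Clarke's generalized Jacobian $\partial F(x^\star)$ is the convex hull of all limits of derivatives $F'(x)$ as $x\to x^\star$.

**Theorem 2.6.** *Let $\mathcal J_0$ be a non-empty compact convex set of real $d\times d$ matrices, and let $\sigma$ be the set of all their eigenvalues. The following are equivalent.*

(a) *The origin belongs to the unbounded component of $\mathbb C\setminus\sigma$.*

(b) *There is a method with fixed coefficients that converges locally to $x^\star$ whenever $F$ is Lipschitz near $x^\star$, $F(x^\star)=0$ and $\partial F(x^\star)\subseteq\mathcal J_0$.*

*Under* (a), *the method can be chosen to converge linearly.*

*Proof.* Assume (a). The set $\sigma$ is compact and invariant under conjugation. By Runge's theorem, $1/\zeta$ is a uniform limit of polynomials on $\sigma$, and we may take the real parts of their coefficients. So there is a real polynomial $p$ with $p(0)=1$ and $\max_\sigma|p|<1$.

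Cauchy's formula and the compactness of $\mathcal J_0$ give $m$ such that $\|p(J)^m\|\le1/4$ on $\mathcal J_0$. Hence $\|p(J)^m\|\le1/2$ on a compact convex neighbourhood $\mathcal J$ of $\mathcal J_0$. For each $F$ in (b), all derivatives on a sufficiently small ball about $x^\star$ belong to $\mathcal J$. After division by $\max_{J\in\mathcal J}\|J\|$, Lemma 2.1 and Theorem 2.3 apply with a single coefficient vector, independent of $F$.

Conversely, on $F(x)=Jx$ a method with fixed coefficients reads $x_{n+1}=p(J)x_n$, where $p$ is a fixed polynomial with $p(0)=1$. Condition (b) forces $|p|<1$ on $\sigma$. The maximum principle then gives (a). □

## 3. Necessity of the conditions

In this section the spaces are Euclidean, of arbitrary finite dimension $d$. A *deterministic method* is given $d$ and $x_0$. It chooses its evaluation points and its output $\widehat x$ by arbitrary rules from the values already obtained. A class of maps is *tractable* if one such method achieves

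$$\|F(\widehat x)\|\le\tfrac12\|F(x_0)\|$$

with a number of evaluations bounded independently of $F$, $x_0$ and $d$. Repeating the method gives linear convergence at a dimension-free cost.

The first lemma is the rotation argument of Nemirovsky [17].

**Lemma 3.1.** *Let $B$ be a $d\times d$ matrix, $b\in\mathbb R^d$ and $E_j=\operatorname{span}\{b,Bb,\dots,B^{j-1}b\}$. Let $k=2n+2$ and suppose that $\dim E_k=k$. For every deterministic method with $n$ evaluations there is an orthogonal matrix $Q$ such that, on the map $x\mapsto Q(BQ^Tx-b)$, all evaluation points and the output lie in $QE_k$. If $d>k$, we may require $\det Q=1$.*

*Proof.* Define $Q$ isometrically on $E_1$. Suppose that it is defined on $E_{2i-1}$ when the method names its $i$th point $y_i$, the output being $y_{n+1}$. Extend it isometrically to $E_{2i}$ so that $y_i=Qy_i'$ for some $y_i'\in E_{2i}$. If $i\le n$, extend it further to $E_{2i+1}$, which contains $By_i'-b$, and return $Q(By_i'-b)$. Every orthogonal extension from $E_k$ to $\mathbb R^d$ is consistent with these answers. □

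**Theorem 3.2.** *Let $\mathfrak J$ be a family of compact convex sets of square matrices, all of whose elements satisfy $\|J\|\le1$ and $\|J^{-1}\|\le\beta$. Suppose that $Q\mathcal JQ^T\in\mathfrak J$ whenever $\mathcal J\in\mathfrak J$ and $Q$ is orthogonal. The following are equivalent.*

(a) *The class of affine maps $Jx-b$, with $J\in\mathcal J\in\mathfrak J$, is tractable.*

(b) *All $\mathcal J\in\mathfrak J$ satisfy* (H3) *with the same $k$, $\mathcal C$ and $\theta$.*

(c) *The class of Lipschitz maps $F:\mathbb R^d\to\mathbb R^d$ whose derivatives all lie in some $\mathcal J\in\mathfrak J$, which may depend on $F$, is tractable.*

*Proof.* Lemma 2.1 and Theorem 2.3 show that (b) implies (c). Clearly (c) implies (a).

Assume (a), with $n$ evaluations, and put $k=2n+2$. We claim that for each $J$ and $b$ there is a polynomial $p$ with

$$\deg p\le k,\qquad p(0)=1,\qquad \|p(J)b\|\le\tfrac12\|b\|. \tag{3.1}$$

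Form $E_k$ with $B=J$. If $\dim E_k<k$, then $E_k$ is invariant under $J$, so $b\in JE_k$ and the claim follows. Otherwise, Lemma 3.1 with $x_0=0$ gives $y\in E_k$ with $\|Jy-b\|\le\|b\|/2$. This again proves the claim.

It remains to bound the coefficients. Suppose that there are $J_i$ and unit vectors $b_i$ such that every polynomial satisfying (3.1) has a coefficient of modulus greater than $i$. Choose one for each $i$ and divide it by the largest modulus of its coefficients. A subsequence converges to a polynomial $g\ne0$, and along it $g(J_i)b_i\to0$. Write $g=\gamma\zeta^mp$ with $\gamma\ne0$ and $p(0)=1$. Since $\|J_i^{-1}\|\le\beta$, we get $p(J_i)b_i\to0$. This fixed polynomial satisfies (3.1) for arbitrarily large $i$, a contradiction. □

We now determine what happens without convexity. Let $\Sigma\subset\mathbb C\setminus\{0\}$ be bounded, open and invariant under conjugation. Let $\mathcal F(\Sigma,M)$ consist of the $C^\infty$ maps $F:\mathbb R^d\to\mathbb R^d$, $d\ge1$, such that

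$$\|F'(x)\|\le M,\qquad \|(F'(x)-\zeta I)^{-1}\|\le M\qquad(x\in\mathbb R^d,\ \zeta\in\mathbb C\setminus\Sigma). \tag{3.2}$$

Hadamard's theorem [19, Section 5.3] states that a $C^1$ map of $\mathbb R^d$ whose derivatives have inverses bounded by $M$ is bijective, with an $M$-Lipschitz inverse. It applies to $F-\zeta I$ for every real $\zeta\notin\Sigma$, and in particular to $F$.

The next lemma uses the one-dimensional form of convex integration [10]: a derivative runs through a loop with a prescribed mean.

**Lemma 3.3.** *Suppose that $\Sigma$ contains real numbers $s_-<0<s_+$, and let $\Gamma$ be the circle with diameter $[s_-,s_+]$. There are an integer $m$ and $M_0\ge1$ with the following property. For each $\mu\in\Gamma$ there are real $m\times m$ matrices $A_\mu,B_\mu$, with $\mu$ an eigenvalue of $B_\mu$, such that for every finite set $Y\subset\mathbb R^m$ some $G\in\mathcal F(\Sigma,M_0)$ satisfies*

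$$G(y+w)=B_\mu y+A_\mu w\qquad\text{for }y\in Y\text{ and all small }w. \tag{3.3}$$

*Proof.* Choose $\eta>0$ so that the union $D$ of the closed discs of radius $\eta$ about $s_\pm$ lies in $\Sigma$. The points of $\Gamma\setminus D$ are bounded away from the real axis. From each of them, the interval $I_0=[s_+-\eta,s_++\eta]$ is therefore seen under an angle of at least some fixed $\alpha>0$. Fix $m\ge2$ with $m\alpha\ge2\pi$.

For $\mu\in\Gamma$ we construct a smooth path $P_t$, $0\le t\le1$, of real monic polynomials of degree $m$ with all roots in $D$. It will equal $P_0$ near both endpoints and satisfy

$$\int_0^1P_t(\mu)\,dt=0. \tag{3.4}$$

If $\mu\in D$, take the constant path $(\zeta-\mu)(\zeta-\overline\mu)(\zeta-s_+)^{m-2}$. Otherwise consider $P_t(\zeta)=(\zeta-\gamma(t))^m$, where $\gamma:[0,1]\to I_0$ is smooth and equals $s_+$ near the endpoints. The possible values of the integral in (3.4) form a convex set $W\subset\mathbb C$, since paths can be concatenated. The closure of $W$ contains the curve $\{(\mu-s)^m:s\in I_0\}$, which meets every open ray from the origin. Thus $0$ is interior to the closure of $W$, and convexity gives $0\in W$.

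The companion matrix of a monic polynomial $P$ is $S-a(P)e_m^T$, where $S$ is the lower shift matrix and $a(P)$ is the vector of non-leading coefficients. Let $A_\mu$ and $B_\mu$ be the companion matrices of $P_0$ and $\overline P=\int_0^1P_t\,dt$. By (3.4), $\mu$ is an eigenvalue of $B_\mu$.

Given $Y$, choose increasing nodes $t_i$, $i\in\mathbb Z$, unbounded in both directions, that include $0$ and the last coordinates of the points of $Y$. Define $\psi:\mathbb R\to\mathbb R^m$ by

$$\psi(0)=0,\qquad \psi'(t)=-a\big(P_{(t-t_i)/(t_{i+1}-t_i)}\big)\quad\text{on }[t_i,t_{i+1}].$$

Then $\psi$ is smooth, $\psi(t_i)=-t_ia(\overline P)$, and $\psi'=-a(P_0)$ near every node. So $G(y)=Sy+\psi(y_m)$ satisfies (3.3).

Every derivative of $G$ is an $m\times m$ companion matrix with spectrum in $D$. These matrices form a compact set, so they satisfy (3.2) with a constant $M_0$ independent of $\mu$ and $Y$. □

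**Theorem 3.4.** *The class $\mathcal F(\Sigma,M)$ is tractable for every $M\ge1$ if and only if $\Sigma$ is disjoint from $(-\infty,0)$ or from $(0,\infty)$.*

*If $\Sigma$ meets both half-axes, there is $M=M(\Sigma)$ with the following stronger property. For every deterministic method that uses $F$ and all its derivatives at $n$ points, there is $F\in\mathcal F(\Sigma,M)$, in dimension $O_\Sigma(n)$, such that*

$$\|\widehat x-x^\star\|\ge\|x_0-x^\star\|=1\qquad\text{for }x_0=0. \tag{3.5}$$

*Proof.* Sufficiency follows from the classical method of continuity. Gaponenko [9] used such nested iterations for monotone operators.

Replacing $F$ by $-F$ if necessary, suppose that $\Sigma$ misses $(-\infty,0)$. For decreasing values of $s$, we construct a procedure that halves the residual $\rho=\|F(x)+sx-b\|$ for any $x$ and $b$. For $s=2M$, the step $x'=(b-F(x))/s$ does this.

Suppose that the procedure exists for $s$, and let $0<\delta\le\min\{s,1/(5M)\}$. Let $x$ have residual $\rho$ for the parameter $s-\delta$. Apply the procedure for $s$ twice, with right side $b+\delta x$. The result $x'$ satisfies

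$$\|F(x')+sx'-b-\delta x\|\le\rho/4,\qquad \|x'-x\|\le5M\rho/4.$$

Its residual for $s-\delta$ is at most $\rho/4+5\delta M\rho/4\le\rho/2$. After $\lceil10M^2\rceil$ levels we reach $s=0$.

Now suppose that $\Sigma$ meets both half-axes, and use the notation of Lemma 3.3. Put $k=2n+2$. Since $0$ is inside $\Gamma$, Poisson's formula gives a probability measure on $\Gamma$ that annihilates $\mu,\dots,\mu^k$. By Carathéodory's theorem there are at most $2k+1$ points $\mu_i\in\Gamma$ and weights $w_i>0$ such that

$$\sum_iw_ig(\mu_i)=g(0)\qquad(\deg g\le k). \tag{3.6}$$

Let $\xi_i\in\mathbb C^m=\mathbb R^m\times\mathbb R^m$ be a unit eigenvector of $B_{\mu_i}$ for $\mu_i$. Put

$$A=\bigoplus_i(A_{\mu_i}\oplus A_{\mu_i}),\qquad B=\bigoplus_i(B_{\mu_i}\oplus B_{\mu_i}),\qquad z=(\sqrt{w_i}\,\xi_i)_i,\qquad b=Bz.$$

The real dimension is $d\le2m(2k+1)$. By (3.6), $\langle g(B)z,z\rangle=g(0)$ for real polynomials of degree at most $k$. Hence $\|z\|=1$ and $z\perp E_k$.

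We also have $\dim E_k=k$. Otherwise a non-zero polynomial of degree at most $k$ would vanish at all $\mu_i$. Dividing it by a power of $\zeta$, we could assume that it does not vanish at $0$, contrary to (3.6). In particular, $d>k$.

Tell the method at every evaluation point that the first derivative is $A$ and that all higher derivatives vanish. It then becomes a method that uses values only. Lemma 3.1 gives $Q\in SO(d)$ such that, with the values of $Q(BQ^Tx-b)$, the evaluation points $y_1,\dots,y_n$ and the output are orthogonal to $x^\star=Qz$. Thus (3.5) holds. It remains to find a member of the class that gives these answers and vanishes at $x^\star$.

Apply Lemma 3.3 in each block, to the components of $Q^Ty_1,\dots,Q^Ty_n$ and $z$. Let $G$ be the direct sum of the resulting maps, and put $F_0(x)=Q(G(Q^Tx)-b)$. Then $F_0\in\mathcal F(\Sigma,M_0)$ has the required values and vanishes at $x^\star$. Near each $y_i$ it is affine, with derivative $QAQ^T$.

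To correct this derivative, choose a smooth path $U:\mathbb R\to SO(d)$ with $U(t)=I$ for $t\le-1$ and $U(t)=Q$ for $t\ge0$. Put $A(t)=U(t)AU(t)^T$. Choose $\delta>0$ so that the balls of radius $2\delta$ about the distinct points $y_i$ are disjoint, omit $x^\star$, and lie where $F_0$ is affine. On these balls set

$$F(x)=F_0(y_i)+A\Big(\varepsilon\log\frac{\|x-y_i\|}{\delta}\Big)(x-y_i),\qquad F(y_i)=F_0(y_i),$$

and set $F=F_0$ elsewhere. This map is smooth, and it is affine with derivative $A$ near each $y_i$.

On the balls, $F'(x)$ differs from some $A(t)$ by at most $\varepsilon\max_t\|A'(t)\|$. Take $\varepsilon>0$ so small that this is at most $1/(2M_0)$. Every $A(t)$ satisfies (3.2) with $M_0$, so the Banach lemma on invertible operators gives $F\in\mathcal F(\Sigma,2M_0)$. This proves the stronger statement with $M=2M_0$.

Finally, all maps in this class and their inverses are $M$-Lipschitz. If the class were tractable, a fixed number of halvings of the residual would strictly reduce the error, contrary to (3.5). □

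**Remark 3.5.** (a) Let $\Sigma$ consist of the open discs of radius $1/10$ about $\pm1$. By Cauchy's formula, every derivative $J$ of a map in $\mathcal F(\Sigma,M)$ satisfies

$$\|(I-J^2)^j\|\le0.2\,M\,(0.21)^j.$$

One polynomial iteration therefore solves all the linearized equations, but for large $M$ the class is not tractable. So the convexity in Lemma 2.1 and Theorem 3.2 cannot be omitted, even for smooth diffeomorphisms.

(b) Returning uninformative derivatives is a familiar device in deterministic lower bounds, see [15]. The results of this section make no assertion about randomized methods.

## 4. Examples

We give two examples in which the linearizations may have eigenvalues of both signs.

**Example 4.1.** Let $X$ be a Hilbert space. Suppose that (H1) and (H2) hold with $\Omega=X$, and that each $J\in\mathcal J$ is self-adjoint with $\|Jv\|\ge\alpha\|v\|$, where $\alpha>0$. This is the situation of a non-degenerate saddle point problem, of any index, with a Lipschitz gradient.

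Since $\|I-J^2\|\le1-\alpha^2$, we may take $k=2$ and $\mathcal C=\{(0,-1)\}$, so $K=14$. The vector $v_2$ need not be computed, and (1.5) becomes

$$z_{l+1}=z_l-N^{-2}\Big(F\big(z_l+N^{-1}F(x_n)\big)-F(z_l)\Big),\qquad 0\le l<N^3. \tag{4.1}$$

For $N\ge28/\alpha^2$, Theorem 2.3 gives convergence from every point, with $q\le1-\alpha^2/2$.

The following instance is modelled on Kummer's example [16]. Let $\varphi$ be the odd continuous function obtained by linear interpolation from

$$\varphi(4^i)=4^i,\qquad \varphi(4^i/2)=\tfrac34\,4^i\qquad(i\in\mathbb Z).$$

Its slopes are $1/2$ and $2$. On $\mathbb R^2$ put $F(s,t)=\frac12(\varphi(s),-\varphi(t))$. By Lemma 2.1 we may take

$$\mathcal J=\{\operatorname{diag}(a,-b):\ 1/4\le a,b\le1\},$$

so (4.1) converges globally with $\alpha=1/4$.

This operator is not directionally differentiable at its zero, and hence is not semismooth there. Apply (1.3) with $\lambda=3/4$ and the componentwise divided difference used in [2]. If $x_0=-x_{-1}=4^i(1,1)$, then $y_0=x_0/2$ and $x_1=-x_0$. Thus this method has cycles arbitrarily close to the solution, and has no ball of convergence.

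**Example 4.2.** Consider the boundary value problem treated in [2],

$$x''+\mu(x)=0,\qquad x(0)=x(1)=0. \tag{4.2}$$

We assume only that the difference quotients of $\mu:\mathbb R\to\mathbb R$ lie in an interval $[a,b]$ containing none of the numbers $j^2\pi^2$, $j\ge1$. This is the classical non-resonance condition, see [7].

Let $\mathcal G$ be the Green operator of $-d^2/ds^2$. On $X=C[0,1]$ put $F(x)=x-\mathcal G\mu(x)$, and let $\mathcal J$ consist of the operators

$$v\mapsto v-\mathcal G(gv),\qquad g\in L^\infty(0,1),\quad a\le g\le b.$$

For smooth $\mu$, (2.1) holds with $g(s)$ equal to the mean of $\mu'(x(s))$ as $x$ runs over the box. For general $\mu$, mollify $\mu$ and take a weak-star limit of these functions. Since $\|\mathcal G\|=1/8$, conditions (H1) and (H2) hold after division by $1+\max\{|a|,|b|\}/8$.

The operators in $\mathcal J$ are uniformly bounded below. Otherwise there would be unit vectors $v_i$ with $v_i-\mathcal G(g_iv_i)\to0$. The Arzelà–Ascoli theorem and weak-star compactness would then give $v\ne0$ with

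$$v''+gv=0,\qquad v(0)=v(1)=0,\qquad a\le g\le b.$$

With $c=(a+b)/2$, this implies $\|v''+cv\|_{L^2}\le\frac{b-a}2\|v\|_{L^2}$. That is impossible by expansion in a sine series, since $\min_j|c-j^2\pi^2|>(b-a)/2$.

The functions $\mathcal G(gv)$ with $\|v\|\le1$ lie in one compact set, so Proposition 2.5 gives (H3). By Theorem 2.3, method (1.5), applied to the normalized operator, converges linearly to the solution of (4.2) from every starting point in $C[0,1]$. Its parameters depend only on $a$ and $b$, and $\mu$ need not have one-sided derivatives at the values of the solution.
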